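\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PN}{\mathcal{P}_{\Omega^c}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Exponential Training Time and a Sharp Recovery Threshold\\ for Adaptive Laplacian Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive and implicit regularization (AIR) completes a matrix by training a deep factorization together with graph Laplacians. We prove lower bounds for its joint gradient flow on $n\times n$ matrices whose entries are missing independently at a fixed rate $q$. The Laplacians have softmax weights and start uniform. The factors start from a nondegenerate initialization, such as a scaled zero-asymmetric one at any depth or a wide Gaussian one at depth two or three. For every centered, normalized matrix with no spiky entry and no negligible row or column, the error stays above a constant from rescaled time $n^3$ until time $\ee^{sn}$, for any fixed $s$. For the row regularizer alone and $K$ equal, equidistant groups of identical rows, we find the exact learning curve. For $K\ge4$ this problem has a sharp threshold, the same at every depth. AIR eventually recovers the matrix if $q<4/(K+3)$. If $q>4/(K+3)$, it keeps forever more than a quarter of the squared error of mean imputation. From a small zero-asymmetric initialization, the unregularized factorization completes these matrices accurately at every fixed $q<1$.
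\end{abstract}

\section{Introduction}
Many data matrices have groups of similar rows or columns. A Dirichlet energy exploits this structure when the similarity graph is known \cite{Kalofolias}. Li, Sun, Wang and Wang \cite{AIR} proposed to learn the graph while training a deep matrix factorization (DMF), and called the method AIR. Their first theorem gives the dynamics of the singular values, from which they argue that the regularizer strengthens the low-rank bias. Their second theorem freezes the matrix and states that the learned graph converges to one that joins only identical rows. They conclude that the regularizer vanishes and early stopping is unnecessary.

This paper asks how much of that picture survives when the matrix and the graph are trained together. We study large matrices with randomly missing entries. Throughout, we use the softmax parameterization and the nondegenerate initializations of Section~\ref{sec:model}. We first show that, after a polynomially long initial period, a small error takes time exponential in the matrix size. This holds for centered matrices of any rank with evenly spread entries, cf.\ Theorem~\ref{thm:time}. We then take the row regularizer alone and a matrix with $K$ equal, equidistant groups of identical rows. Here we compute the limiting learning curve, cf.\ Theorem~\ref{thm:curve}. For $K\geq4$, even unlimited training tolerates a missing rate of only $4/(K+3)$, and this constant is sharp, cf.\ Theorem~\ref{thm:threshold}. From a small zero-asymmetric initialization, AIR first finds an accurate low-rank completion of these matrices and then loses it, cf.\ Proposition~\ref{prop:dmf}.

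Section~\ref{sec:prelim} reviews earlier work. Section~\ref{sec:model} specifies the flow and separates its two time scales. Section~\ref{sec:theory} presents the main results, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Implicit regularization and its limits}
An incoherent matrix of bounded rank can be completed from a vanishing fraction of its entries \cite{CandesRecht}. Arora et al.\ \cite{Arora19} explain the low-rank bias of DMF through the dynamics of its singular values. Conserved differences between adjacent layers keep the gradient from degenerating. We take this idea from Wu, Wang and Ma \cite{Wu} and from Min, Vidal and Mallada \cite{Min}. It is also known that a weak explicit penalty can override an implicit bias on a slow time scale, sometimes harmfully \cite{Lyu,Boursier}. Those works treat a fixed weight decay, whereas the penalty in AIR is learned.

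\subsubsection{Gradient flow through a softmax}
When the matrix is frozen, learning the Laplacian is softmax policy gradient on a bandit. Mei et al.\ \cite{Mei} show that this method has rate of order $1/t$. Indeed, the regularizer $\gR$ below satisfies $\|\nabla_W\gR\|_F\le2\gR$, so $\gR(t)\ge1/(\gR(0)^{-1}+4t)$. The exponential rate in \cite[Corollary~1]{AIR} therefore cannot hold as stated. This known obstruction is polynomial, and it says nothing about the completion error. Exponential lower bounds for softmax policy gradient are known for specially constructed Markov decision processes \cite{LiWei}. Ours holds for a broad class of data and has a different cause, the self-loops of the learned graph.

\subsubsection{Clustering with missing entries}
The closest method outside the AIR literature is that of Poddar and Jacob \cite{Poddar}. They prove recovery guarantees for the global minimizer of an $\ell_0$ fusion penalty. They solve a relaxation by alternating between a quadratic problem and weights computed from pairwise distances. We will see that AIR behaves like such a reweighting scheme with memory. We know of no earlier recovery threshold or exponential time lower bound for its joint flow.

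\subsection{Can the graph be learned from an incomplete matrix?}
Two identical rows of the target have different missing entries. Until these entries are filled in correctly, the two rows look different. The edge between them is then weak, so their missing entries are pulled toward unrelated rows. Freezing the matrix removes this feedback. Our task is to decide when training escapes it, and how fast.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. The projections on observed and missing entries are $\PO$ and $\PN$. Their restrictions to row $i$ are $O_i$ and $N_i$. The rows of $\sqrt nX$ and $\sqrt nM$ are $x_i$ and $m_i$.

We let $n\to\infty$ with $L,B,\kappa,q,K$ fixed. Positive constants $c,C$ may depend on these parameters and on constants in the hypotheses. ``With high probability'' (w.h.p.) means with probability tending to one. Terms $o(1)$ are uniform over indices and over the time interval considered.

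\section{The Joint Flow of AIR}\label{sec:model}
\subsection{Model and initialization}
The target $M\in\mathbb R^{n\times n}$ satisfies $\|M\|_\infty\le B/n$. Each entry is missing independently with probability $q\in(0,1)$, and $p=1-q$. With $X=W^{[L-1]}\cdots W^{[0]}$, the loss is
\[
\gL=\tfrac12\|\PO(X-M)\|_F^2+\lambda_r\gR_{W_r}(X)+\lambda_c\gR_{W_c}(X^\top),
\]
\[
\gR_W(X)=\sum_{i,j}P_{ij}|X_{i,:}-X_{j,:}|^2,\qquad P=\frac{\exp(W)}{\mathbf 1^\top\exp(W)\mathbf 1},
\]
where the exponential is entrywise. Thus $\gR_W$ is the Dirichlet energy of the adjacency matrix $A=P+P^\top$. This is the adjacency matrix in Proposition~2 and in the proof of Theorem~2 of \cite{AIR}. Equation~(2) of that paper displays a different numerator, $\exp(W+W^\top)$, which we do not treat.

We take $\lambda_r=\lambda\in(0,1]$ and $\lambda_c\in\{0,\lambda\}$, where $\lambda$ may depend on $n$. The flow is
\[
\dot W^{[l]}=-\nabla_{W^{[l]}}\gL,\qquad \dot W_r=-\eta\nabla_{W_r}\gL,\qquad \dot W_c=-\eta\nabla_{W_c}\gL .
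\]
It exists for all time because $\gL\ge0$. As in \cite[Theorem~2]{AIR}, $W_r(0)$ and $W_c(0)$ are constant matrices, which we may take to be zero. Plain gradient flow has $\eta=1$. More generally, we allow
\[
\eta=o(n)\ \text{ if }\lambda_c=0,\qquad \eta=o(\sqrt n)\ \text{ if }\lambda_c=\lambda .
\]
This also covers other scalings of the data. Multiplying $M$ by $\gamma$ and the factors by $\gamma^{1/L}$ is equivalent, up to a change of time, to taking $\eta=\gamma^{2/L}$. So entries of order one are covered for $L\ge3$ with one regularizer and for $L\ge5$ with both.

\begin{assump}\label{as:init}
We have $\|W^{[l]}(0)\|\le B$ for all $l$, and $\|X(0)\|_F\le B$. There is $\kappa>0$ such that, at all times and for every fixed matrix $G$,
\[
\sum_l\|\nabla_{W^{[l]}}\langle G,X\rangle\|_F^2\ge\kappa\|G\|_F^2 .
\]
\end{assump}

This assumption is in force throughout. The initialization alone can guarantee it.

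\begin{prop}\label{prop:init}
Fix any $\alpha>0$. Assumption~\ref{as:init} holds, with constants depending on $\alpha$ and $L$, in the following cases.
\begin{enumerate}
\item[(a)] $L\ge1$, the factors are square, $W^{[L-1]}(0)=0$, and the other factors equal $\alpha I$. This is the zero-asymmetric initialization of \cite{Wu} at scale $\alpha$.
\item[(b)] $L\in\{2,3\}$, the hidden width is $m\ge n^2$, and the entries of the factors are independent $\mathcal N(0,\alpha^2/m)$. In this case it holds w.h.p.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:dmf}.\end{proof}

We use two standard facts about the mask. First, by Hoeffding's inequality, w.h.p.\ any prescribed polynomial number of averages of order $n$ independent bounded variables are all within $o(1)$ of their means. We apply this to averages along one or two rows or columns, and refer to it as \emph{concentration}. Second, an $n\times n$ matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ w.h.p.\ \cite[Theorem~4.4.5]{Vershynin}. Hence
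\begin{equation}\label{eq:Z}
Z:=\PO M-pM=qM-\PN M\quad\text{satisfies}\quad\|Z\|=O(n^{-1/2}).
\end{equation}
On these events our arguments are deterministic.

\subsection{The learned weights record past distances}
Call rows or columns a \emph{side} if the corresponding regularizer is present. For the row side put
\[
y_{ij}=\ee^{-(W_r)_{ij}},\quad S=\sum_{i,j}\frac1{y_{ij}},\quad d_{ij}=|x_i-x_j|^2,\quad R=\frac1S\sum_{i,j}\frac{d_{ij}}{y_{ij}},\quad\rho_r=\frac{4\lambda n}S .
\]
Define the column quantities in the same way, with $\rho_c=0$ if $\lambda_c=0$. Let $\rho=\rho_r+\rho_c$, $\omega_r=\rho_r/\rho$ and $\omega_c=\rho_c/\rho$. Statements about $y,S,d,R,\omega$ apply to each side. We introduce a clock $\tau$ by $\tau(0)=0$ and $d\tau/dt=\eta\rho/(4n^2)$. A prime denotes $d/d\tau$.

\begin{lem}\label{lem:weights}
We have $y_{ij}'=\omega(d_{ij}-R)$. Hence $y_{ij}=y_0+D_{ij}$, where $D_{ij}=\int_0^\tau\omega d_{ij}$ and the common diagonal value $y_0\in(0,1]$ is nonincreasing. Moreover,
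\begin{equation}\label{eq:clock}
\log\frac1{y_0}=\frac1n\sum_{i\ne j}\log y_{ij},\qquad \frac n{y_0}\le S\le\frac{n^2}{y_0},\qquad \eta\lambda t=n\int_0^\tau S\omega .
\end{equation}
Finally, $S\ge n^2$, $\rho\le\rho_0:=8\lambda/n$, and $|y_{ij}-1|\le\|D\|_\infty$.
\end{lem}
\begin{proof}
Differentiating the softmax gives $\dot W_{ij}=-(\eta\lambda/n)P_{ij}(d_{ij}-R)$. Also $\omega\,d\tau=\eta\lambda\,dt/(nS)$. These give the equation for $y$ and the formula for $t$. The sum $\sum W_{ij}$ is conserved, so $\prod y_{ij}=1$. This gives the first identity in \eqref{eq:clock}, the bound $S\ge n^2$ by the AM--GM inequality, and $y_0\le1\le y_0+\|D\|_\infty$. The other bounds on $S$ follow from $y_{ij}\ge y_{ii}=y_0$.
\end{proof}

By \eqref{eq:clock}, once the off-diagonal $y_{ij}$ have geometric mean above one, any further growth by a constant factor slows the clock exponentially in $n$. The same identities show that the clock cannot stall while the $y_{ij}$ stay bounded.

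\subsection{The factors follow a quadratic minimizer}
Let $L_r,L_c$ be the Laplacians with edge weights $1/(ny_{ij})$, and put $\bL X=\omega_rL_rX+\omega_cXL_c$. Then $\gL=\rho E(X)$, where
\[
E(X)=\frac1{2\rho}\|\PO(X-M)\|_F^2+\frac12\langle X,\bL X\rangle .
\]
Let $J$ be a prescribed set of at least $cn$ rows. By concentration, every column is observed in at least $p|J|/2$ of them. Averaging $h_{ia}^2\le2h_{ja}^2+2(h_{ia}-h_{ja})^2$ over these rows $j$ gives, for all vectors $h_i$,
\begin{equation}\label{eq:coercive}
\sum_{i\in J}|h_i|^2\le C\sum_{i\in J}|O_ih_i|^2+\frac Cn\sum_{i,j\in J}|h_i-h_j|^2 .
\end{equation}
The same holds for columns. So $E$ has a unique minimizer $X^*$, whose scaled rows and squared distances we denote by $x_i^*$ and $d^*_{ij}$. Clipping entries to $[-B/n,B/n]$ does not increase $E$. Therefore $\|X^*\|_\infty\le B/n$ and $d^*_{ij}\le4B^2$.

\begin{lem}\label{lem:track}
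Fix $C_0\ge1$ and $\nu\in\{0,1\}$. Suppose that on $[0,\tau_1]$, for all $i\ne j$,
\begin{equation}\label{eq:H}
y_{ij}\ge\frac1{C_0},\qquad\nabla^2E\succeq\frac{1}{C_0(1+\tau)^{\nu}},\qquad \max\Big\{\frac{d^*_{ij}}{y_{ij}},E(X^*)\Big\}\le\frac{C_0}{1+\tau}.
\end{equation}
If $\lambda_c>0$, suppose also that $\tau_1\le C_0$. Then for fixed $\tau_a,T>0$, uniformly in $\tau_1$,
\[
\sqrt n\|X-X^*\|_F=o(1)(1+\tau)^{\nu-1}\ \text{ on }[\tau_a,\tau_1],\qquad\int_0^{\min\{T,\tau_1\}}\|d-d^*\|_\infty\,d\tau=o(1).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

Suppose that all off-diagonal $y_{ij}/(1+\tau)$ lie between two positive constants. Then \eqref{eq:H} holds with $\nu=1$, by \eqref{eq:coercive} and $E(X^*)\le E(M)$. We use this without further comment.

\section{Theoretical Analysis of the Joint Flow}\label{sec:theory}
\subsection{The adaptive regularizer needs exponential time}
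The first result allows both regularizers and any rank.

\begin{thm}\label{thm:time}
In the setting of Section~\ref{sec:model}, suppose that every row and column of $M$ has sum zero and norm at least $1/(B\sqrt n)$. There are $c,C>0$ such that for every fixed $s>0$, w.h.p.,
\[
\|X(t)-M\|_F\ge c\,\ee^{-Cs}\qquad\text{whenever}\quad n^3\le\eta\lambda t\le\ee^{sn}.
\]
\end{thm}
\begin{proof}
\emph{Step 1: every pair accumulates some distance.} While $\tau\le1$ and all $y_{ij}\in[\frac12,2]$, Lemmas~\ref{lem:weights} and~\ref{lem:track} give $|y_{ij}-1|\le4B^2\tau+o(1)$. So these bounds persist up to a small constant $\tau_a\le\frac12$. On this interval $S\le2n^2$ and $\omega\ge\frac13$. In particular, $\eta\lambda t\ge n^3$ implies $\tau\ge\tau_a$.

The minimizer satisfies
\begin{equation}\label{eq:opt}
\PO(X^*-M)+\rho\bL X^*=0 .
\end{equation}
Thus the observed entries of $nX^*$ and $nM$ differ by $O(\rho)=o(1)$ whenever the off-diagonal $y_{ij}$ are bounded below. Each missing entry is a weighted average of the other entries in its row and column.

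Let $\varpi$ be the largest absolute value of a missing entry of $nX^*$. Since $M$ is centered, concentration bounds every row and column mean of $nX^*$ by $q\varpi+o(1)$ in absolute value. Within a row or column, the averaging weights are equal up to a factor $1+O(\tau)+o(1)$. Hence $\varpi\le q\varpi+C\tau+o(1)$, and so $\varpi\le C\tau+o(1)$. For $i\ne j$ it follows that
\[
d^*_{ij}\ge|O_iN_jm_i|^2-C\tau-o(1)\ge pq/B^2-C\tau-o(1).
\]
The same holds for columns. After decreasing $\tau_a$, Lemma~\ref{lem:track} gives $D_{ij}(\tau_a)\ge c$. Thus $y_{ij}\ge c$ for all $i\ne j$ and all times.

\emph{Step 2: a fixed horizon $T$.} While $\tau\le T$ and $y_{ij}\le2+4B^2T$, Lemma~\ref{lem:track} gives $y_{ij}\le1+4B^2\tau+o(1)$. So this bound holds on all of $[0,T]$. The constants below do not depend on $T$.

\emph{Step 3: the error.} We have $\|\bL\|\le C$. Since $M$ is centered and $\|M\|_F\ge1/B$, we also have $\langle M,\bL M\rangle\ge c/(1+T)$. Write $L_r=\operatorname{diag}(\deg)-H$, where $\deg_i\le C$ and $\|H\|_F\le C$. Concentration and \eqref{eq:Z} give
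\[
|\langle Z,L_rM\rangle|\le C\sum_i|\langle Z_{i,:},M_{i,:}\rangle|+\|Z\|\,\|H\|_F\|M\|_F=o(1).
\]
This estimate holds however the weights depend on the mask. Columns are treated alike. By \eqref{eq:opt}, $\bL X^*$ vanishes on the missing entries, so
\[
C\|M-X^*\|_F\ge\langle\PN M,\bL(M-X^*)\rangle=q\langle M,\bL M\rangle-\langle Z,\bL M\rangle\ge\frac c{1+T}-o(1).
\]
By Lemma~\ref{lem:track}, $\|X-M\|_F\ge c/(1+T)$ on $[\tau_a,T]$.

\emph{Step 4: the time.} The numbers $|m_i-m_j|^2$ are at most $4B^2$ and have mean at least $2/B^2$. So a constant fraction of them exceed $1/B^2$. For these pairs, the commonly observed coordinates give $d^*_{ij}\ge p^2/B^2-o(1)$. The same holds for columns.

One side has $\int_0^T\omega\ge T/2$. Once $\int_0^\tau\omega\ge T/4$ on that side, a constant fraction of its pairs have $y_{ij}\ge cT$, and the rest have $y_{ij}\ge c$. By \eqref{eq:clock}, from then on $S\ge\exp(n(c\log T-C))$. Take $T=C_1\ee^{C_1s}$ with $C_1$ large. Then \eqref{eq:clock} shows that $\eta\lambda t>\ee^{sn}$ when $\tau=T$, and Step~3 finishes the proof.
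\end{proof}

Thus, after the initial period, a small fixed error $\varepsilon$ requires $\eta\lambda t\ge(c/\varepsilon)^{n/C}$. We next show that a bound of this form is attained.

\subsection{The learning curve and the recovery threshold}
\begin{assump}\label{as:block}
The rows form $K\ge2$ groups of equal size, and $m_i=v_{g(i)}$, where $g(i)$ is the group of row $i$. The vectors $v_1,\dots,v_K$ have norm one and pairwise inner products $-1/(K-1)$.
\end{assump}

Any $K$ equidistant rows take this form after centering and scaling. We have $\|M\|_F=1$ and $\operatorname{rank}M=K-1$. An example is the community matrix with $M_{ij}$ proportional to $\mathbf 1\{g(i)=g(j)\}-1/K$, which also satisfies the hypotheses of Theorem~\ref{thm:time}. Filling the missing entries with column means gives squared error $q+o(1)$.

\begin{thm}\label{thm:curve}
Let Assumptions~\ref{as:init} and~\ref{as:block} hold, with $\lambda_c=0$. There is a continuous, strictly decreasing function $U:(0,\infty)\to(0,1)$, depending only on $K$ and $q$, such that for every fixed $s>0$,
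\[
\|X(t)-M\|_F^2\longrightarrow q\,U(s)^2\quad\text{in probability at }\ \eta\lambda t=\ee^{sn}.
\]
If $q<4/(K+3)$, then $U(s)\asymp\exp(-sK/(K-1))$ as $s\to\infty$.
\end{thm}
\begin{proof}See Appendix~\ref{app:curve}, where $U$ is defined by a planar differential equation.\end{proof}

So for $q<4/(K+3)$, a small fixed error $\varepsilon$ is attained at $\eta\lambda t=(\Theta(1)/\varepsilon)^{(1-1/K)n}$. The next theorem covers all later times.

\begin{thm}\label{thm:threshold}
Let Assumptions~\ref{as:init} and~\ref{as:block} hold, with $\lambda_c=0$.
\begin{enumerate}
\item[(a)] If $q<4/(K+3)$, then w.h.p.\ $X(t)\to M$ as $t\to\infty$.
\item[(b)] If $K\ge4$ and $q>4/(K+3)$, put
\[
u_*=\frac{K+1+\sqrt{(K-1)(K+3-4/q)}}{2(K-1+q)}>\frac12 .
\]
For every $\varepsilon>0$, w.h.p.\ the following hold for all $t\ge n^3/(\eta\lambda)$:
\[
\|X(t)-M\|_F^2\ge qu_*^2-\varepsilon,\qquad\min_{\operatorname{rank}Y\le n/\log n}\|X(t)-Y\|_F^2\ge pqu_*^2-\varepsilon,
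\]
and any two off-diagonal entries of $A(t)$ have ratio less than $K+1$. Also, w.h.p.\ $\limsup_{t\to\infty}\|X(t)-M\|_F^2\le qu_*^2+\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

The threshold comes from a quadratic map. Suppose that edges within groups are $r$ times heavier than edges across groups. In the resulting completion, squared distances across groups exceed those within groups by the factor
\begin{equation}\label{eq:psi}
\psi(r)=1+\frac{p\,(r+K-1)^2}{qK(K-1)} .
\end{equation}
Training raises $r$ from $1$ until it meets a fixed point of $\psi$. A fixed point exists exactly when $q\ge4/(K+3)$. The final squared error therefore jumps from zero to more than $q/4$ across the threshold. With eleven groups, a missing rate of $30\%$ is already too high. In that regime the graph never approaches the graph of identical rows, even after rescaling.

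\subsection{The adaptive regularizer overrides the low-rank bias}
The matrices of Assumption~\ref{as:block} are easy for the factorization alone.

\begin{prop}\label{prop:dmf}
Let Assumption~\ref{as:block} hold, let $L\ge2$, and use the initialization of Proposition~\ref{prop:init}(a). Then w.h.p., on every fixed bounded interval of $t$, AIR satisfies
\[
\|X(t)-M\|_F\le\exp(-\alpha^{2L-2}t)+\sqrt{K-1}\,\alpha^{L-1}/p+o(1).
\]
For plain DMF, where $\lambda_r=\lambda_c=0$, the bound holds for all $t\ge0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:dmf}.\end{proof}

Take $\alpha$ small. Both methods reach an accurate, nearly low-rank completion in bounded time, and DMF stays there. Under the hypotheses of Theorem~\ref{thm:threshold}(b), AIR leaves it for good, however small $\lambda>0$ is. So the singular value formula in \cite[Theorem~1]{AIR} cannot be extended to a guarantee, valid for these initializations, that the learned regularizer improves the rank or the error. On this example AIR needs early stopping and DMF does not.

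\section{Conclusion}\label{sec:conclusion}
For nondegenerate factorizations of large matrices, the long-run behavior of AIR in our setting is governed by its learned graph and does not depend on the depth. The self-loops of the softmax make progress exponentially slow. Feedback between missing entries and weights can stop it altogether.

Several cases remain open. We do not treat Adam, exactly balanced initializations of depth at least two, or square Gaussian factors, all of which appear in \cite{AIR}. The exact threshold is proved only for the row regularizer. Theorem~\ref{thm:threshold}(b) also excludes $K=2,3$ and the critical value of $q$, although Theorem~\ref{thm:curve} applies to them.

\appendix
\section{The Factorization: Proofs of Propositions \ref{prop:init} and \ref{prop:dmf}}\label{app:dmf}
The loss depends on the factors only through $X$. Direct differentiation therefore shows that the matrices
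\[
W^{[l]}W^{[l]\top}-W^{[l+1]\top}W^{[l+1]}
\]
are constant in time, as in \cite{Wu,Min}.

\begin{proof}[Proof of Proposition~\ref{prop:init}]
(a) The case $L=1$ is immediate. Otherwise $W^{[L-2]}W^{[L-2]\top}\succeq\alpha^2I$, and all lower factors have the same singular values as $W^{[L-2]}$. The gradient in $W^{[L-1]}$ alone gives $\kappa=\alpha^{2L-2}$.

(b) We use two classical facts. The singular values of a standard Gaussian $N\times n$ matrix, $N\ge n$, are within $\sqrt n+h$ of $\sqrt N$ with probability at least $1-2\ee^{-h^2/2}$ \cite{DS}. For $N=n$, after division by $\sqrt N$, they have limiting density $\sqrt{4-x^2}/\pi$ on $[0,2]$ \cite{MP}.

Hence w.h.p.\ all factors have norm at most $3\alpha$. The product of the lower factors has an $n$-dimensional range. The restriction of $W^{[L-1]}$ to it has squared Frobenius norm $(1+o(1))\alpha^2n^2/m$. This bounds $\|X(0)\|_F$.

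W.h.p.\ there is a subspace of dimension $\lceil m/8\rceil$, determined by $W^{[1]}(0)$, on which $|W^{[1]}(0)x|\le\alpha|x|/4$. For $L=2$ take it in the kernel, and for $L=3$ use the limiting density. The projection of the independent matrix $W^{[0]}(0)$ on this subspace has $n$ squared singular values $(1+o(1))\alpha^2/8$. So the conserved matrix with $l=0$ has $n$ eigenvalues above $\alpha^2/20$. It follows that $\sigma_n(W^{[0]}(t))^2\ge\alpha^2/20$ for all $t$. By transposition, the same holds for the last factor. The gradient in $W^{[1]}$ gives $\kappa=(\alpha^2/20)^{L-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dmf}]
Put $k=K-1$. Then $M^\top M=\Pi/k$, where $\Pi$ is an orthogonal projection of rank $k$. By time $t$ the factors have moved at most $\sqrt{t\gL(0)}$ in Frobenius norm. So on a bounded interval $\|X\|_F\le C$ and $\|D\|_\infty\le Cn\tau=o(1)$. The regularizers then contribute $o(1)$ to the velocity of the factors.

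Consider the curve $W^{[L-1]}=w_1M+w_2Z$ and $W^{[l]}=\alpha I+(a-\alpha)\Pi$ for $l<L-1$, where $(w_1,w_2,a)$ starts at $(0,0,\alpha)$ and
\[
\dot w_1=pa^{L-1}\vartheta,\quad\dot w_2=\alpha^{L-1}\vartheta,\quad\dot a=\frac pkw_1a^{L-2}\vartheta,\qquad\vartheta=1-w_1a^{L-1}-qw_2\alpha^{L-1}.
\]
Differentiating $\vartheta$ shows that $0<\vartheta\le\exp(-\alpha^{2L-2}t)$. Also $a^2=\alpha^2+w_1^2/k$ and $w_1a^{L-1}\le1$. Hence $w_1\le\sqrt k$ and $w_2\le w_1/p$.

By \eqref{eq:Z}, the matrices $Z\Pi$, $Z^\top M$ and $Z^\top Z$ have Frobenius norm $o(1)$. Up to such errors, the curve satisfies
\[
X-M=-\vartheta M-w_2\alpha^{L-1}\PN M,\qquad\PO(M-X)=\vartheta(pM+Z).
\]
Substitution shows that it solves the unregularized flow up to $o(1)$. That vector field is Lipschitz in Frobenius norm on bounded Frobenius neighborhoods of the initial point, uniformly in $n$. Gronwall's inequality gives the first claim, with or without the regularizers.

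For plain DMF, Assumption~\ref{as:init} bounds the length of the trajectory after time $t$ by $\|\PO(X(t)-M)\|_F/\sqrt\kappa$. Applying the first claim on arbitrarily long fixed intervals gives the second.
\end{proof}

\section{Proof of Lemma \ref{lem:track}}\label{app:track}
\emph{The initial fit.} Let $N$ be a large constant. Consider the initial interval on which $\|X\|_F\le N$, all $y_{ij}\ge\frac12$, and $\gL\ge4\rho_0N^2$. There the regularizers have total value at most $2\rho_0N^2$ and gradient in $X$ of norm at most $4\rho_0N$. Hence $\|\nabla_X\gL\|_F\ge\sqrt\gL/2$ for large $n$.

Assumption~\ref{as:init} gives $\dot\gL\le-\kappa\gL/4$. It also bounds the distance traveled by the factors by $4\sqrt{\gL(0)/\kappa}$. So $\|X\|_F$ is bounded independently of $N$, and we choose $N$ above this bound. The interval has length $O(\log(1/\rho_0))$ in $t$. It therefore ends at a clock value $\tau_0$ with
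\[
n\tau_0\le C(\eta/n)\rho_0\log(1/\rho_0)=o(1).
\]
Since $d_{ij}\le2nN^2$, we get $\int_0^{\tau_0}\|d\|_\infty=o(1)$, and all $y_{ij}=1+o(1)$. So the interval ends because $\gL\le4\rho_0N^2$. If this holds initially, take $\tau_0=0$. As $\rho\ge\rho_0/4$ there, $E(X)\le16N^2$ at $\tau_0$.

\emph{The energy gap.} Write $E=E(X)$, $G=\nabla E(X)$, $V=E-E(X^*)$ and $\Lambda=4\kappa n^2/\eta$. Let $\partial E$ be the $\tau$-derivative of the function $E$ at a fixed argument. Assumption~\ref{as:init} and the optimality of $X^*$ give
\[
V'\le-\Lambda\|G\|_F^2+\partial E(X)-\partial E(X^*).
\]
For a matrix $\tilde X$ with squared distances $\tilde d_{ij}$, put $\gE(\tilde X)=\frac1{4n^2}\sum\tilde d_{ij}/y_{ij}$ on each side. Then
\begin{equation}\label{eq:partial}
\partial E(\tilde X)=-\frac{\rho'}{\rho}\,\frac{\|\PO(\tilde X-M)\|_F^2}{2\rho}
-\sum_{\rm sides}\frac{\omega^2}{4n^2}\sum_{i\ne j}\frac{\tilde d_{ij}(d_{ij}-R)}{y_{ij}^2}
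+\sum_{\rm sides}\omega'\gE(\tilde X).
\end{equation}
We have $\omega R=4n^2\omega\gE(X)/S\le4n^2E/S\le4E$ and $S'=\omega\sum(R-d_{ij})/y_{ij}^2$. Using $1/y_0\le S/n$, we obtain
\[
-4C_0E\le S'/S\le\omega R/y_0\le4nE .
\]
Hence $-4nE\le\rho'/\rho\le4C_0E$ and $|\omega'|\le CnE$. We now bound the contributions of the three terms in \eqref{eq:partial} to $V'$.
\begin{itemize}
\item We have $\PO(X-M)=\rho(G-\bL X)$, $\|\bL X\|_F^2\le CE$ and $n\rho\le8$. So the first term contributes at most $CE(\|G\|_F^2+E)$ at $X$, and at most $CE^2$ at $X^*$.
\item The second term contributes at most $CE^2$ at $X$. By \eqref{eq:H}, it contributes at most $CE/(1+\tau)$ at $X^*$.
\item The third term vanishes if $\lambda_c=0$. Otherwise $\tau\le C_0$ and $\|X-X^*\|_F^2\le CV$, so it contributes at most $CnE(\sqrt V+V)$.
\end{itemize}

Fix a large constant $C_1$, and work on the interval after $\tau_0$ on which $E\le C_1/(1+\tau)$. Strong convexity gives $\|G\|_F^2\ge cV/(1+\tau)^\nu$. Since $\Lambda\to\infty$, Young's inequality yields
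\[
V'\le-\frac{c\Lambda V}{(1+\tau)^\nu}+\frac{C\Gamma}{(1+\tau)^2},\qquad
\Gamma=\begin{cases}1,&\lambda_c=0,\\1+n^2/\Lambda,&\lambda_c>0.\end{cases}
\]
Thus $H=(1+\tau)^{2-\nu}V$ satisfies $H'\le(C\Gamma-c\Lambda H)/(1+\tau)^\nu$, with a smaller $c$. Therefore
\begin{equation}\label{eq:gap}
H(\tau)\le\frac{C\Gamma}\Lambda+H(\tau_0)\Big(\frac{1+\tau_0}{1+\tau}\Big)^{c\Lambda}.
\end{equation}
The conditions on $\eta$ give $n\Gamma/\Lambda=o(1)$. In particular, $(1+\tau)E\le C_0+H(\tau_0)+o(1)<C_1$. So \eqref{eq:gap} holds up to $\tau_1$.

Finally, $n\|X-X^*\|_F^2\le Cn(1+\tau)^{2\nu-2}H$. By \eqref{eq:gap}, $nH=o(1)$ for $\tau\ge\tau_a$, and $nH$ has integral $o(1)$ over bounded intervals. Both claims follow, since $|x_i^*|\le B$. \qed

\section{Proof of Theorem \ref{thm:curve}}\label{app:curve}
From now on $\lambda_c=0$, so $\omega=1$. We put $k=K-1$ and $\gV=\operatorname{span}(v_1,\dots,v_K)$.

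\subsection{Removing the mask}
\begin{lem}\label{lem:stable}
Let $\nu\in\{0,1\}$. Suppose that the numbers $w_{ij}=(1+\tau)^\nu/y_{ij}$, $i\ne j$, are at most $C_0$, and at least $1/C_0$ within groups. Let $O_i\hat x_i=O_im_i$ and $f_i=\frac1n\sum_{j\ne i}w_{ij}(\hat x_i-\hat x_j)$. Then
\[
\max_i|x_i^*-\hat x_i|\le C\max_i\big(|N_if_i|+\sqrt{\rho_0}\,|f_i|\big).
\]
\end{lem}
\begin{proof}
By \eqref{eq:opt}, the vectors $h_i=x_i^*-\hat x_i$ solve
\[
\gamma O_ih_i+\frac1n\sum_{j\ne i}w_{ij}(h_i-h_j)=-f_i,\qquad\gamma=(1+\tau)^\nu/\rho\ge1/\rho_0 .
\]
Pair this with $h_i$, sum, and apply \eqref{eq:coercive} in each group. We get
\[
\frac\gamma2\sum_i|O_ih_i|^2+c\sum_i|h_i|^2\le\sum_i\big(|N_if_i||h_i|+|f_i||O_ih_i|\big).
\]
This proves the bound for $(\frac1n\sum|h_i|^2)^{1/2}$. Since $\frac1n\sum_{j\ne i}w_{ij}\ge c$, the $i$-th equation then gives $|h_i|\le C(|N_if_i|+\rho_0|f_i|+\frac1n\sum_j|h_j|)$.
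\end{proof}

For a symmetric $n\times n$ array $Y$ with positive entries, put $\pi_{ij}=Y_{ij}^{-1}/\sum_lY_{il}^{-1}$. Define $e(Y)\in\gV^n$ as the solution of
\begin{equation}\label{eq:e}
e_i=\sum_j\pi_{ij}(m_i-m_j+qe_j).
\end{equation}
Define $\Phi_{ij}(Y)=F_{ij}(e(Y))$, where
\[
F_{ij}(e)=|m_i-m_j|^2-2q\langle m_i-m_j,e_i-e_j\rangle+q|e_i|^2+q|e_j|^2-2q^2\langle e_i,e_j\rangle .
\]
Both $e$ and $\Phi$ are invariant under scaling of $Y$. We give $\gV^n$ the norm $\max_i|e_i|$, in which $(I-q\pi)^{-1}$ has norm at most $1/p$. So on arrays with entries in a fixed compact subset of $(0,\infty)$, the maps $e,\Phi$ and their first two derivatives are bounded in maximum norms, uniformly in $n$. Their derivatives in directions supported on the diagonal are $O(1/n)$.

\begin{lem}\label{lem:mask}
Suppose that $Y_{ij}=y_{ij}$ for $i\ne j$, and that all entries of $Y/(1+\tau)$ lie in $[1/C_0,C_0]$. Then
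\[
|x_i^*-m_i+N_ie_i(Y)|=o(1),\qquad d^*_{ij}=\Phi_{ij}(Y)+o(1)\quad(i\ne j).
\]
\end{lem}
\begin{proof}
By concentration and bilinearity, uniformly over $i\ne j$ and bounded $v,w\in\gV$,
\begin{equation}\label{eq:conc}
\langle N_iv,w\rangle=q\langle v,w\rangle+o(1),\qquad\langle N_iv,N_jw\rangle=q^2\langle v,w\rangle+o(1).
\end{equation}
Apply Lemma~\ref{lem:stable} with $\nu=1$ and $\hat x_i=m_i-N_ie_i$. By \eqref{eq:e},
\[
N_if_i=\frac1nN_i\sum_{j\ne i}w_{ij}(N_j-qI)e_j+O(1/n).
\]
The vectors $(N_j-qI)e_j$ are bounded, and their pairwise inner products are $o(1)$ by \eqref{eq:conc}. So $|N_if_i|=o(1)$, which proves the first claim. The second follows by expanding $|\hat x_i-\hat x_j|^2$ with \eqref{eq:conc}.
\end{proof}

\subsection{The limiting equation}
Suppose that $Y$ equals $a$ within groups and $b\geq a$ across groups, and put $r=b/a$. Then $\sum_j\pi_{ij}m_j=\frac{r-1}{r+k}m_i$. So $e_i=u(r)m_i$, and $\Phi$ takes two values:
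\begin{equation}\label{eq:u}
u(r)=\frac K{K+p(r-1)},\qquad d_\inn=2pqu^2,\qquad d_\out=2pqu^2+\frac{2K}k(1-qu)^2 .
\end{equation}
Since $1-qu=pu(r+k)/K$, the ratio $d_\out/d_\inn$ is the function $\psi(r)$ of \eqref{eq:psi}.

With $x=r-1$, the equation $\psi(r)=r$ reads $p(x+K)^2=qKkx$. It has no real root if $q<4/(K+3)$. Otherwise its roots are positive, with product $K^2$. The smaller fixed point $r_*$ then satisfies $r_*\le K+1$, strictly if $q>4/(K+3)$. In terms of $u$, the equation is
\begin{equation}\label{eq:fixed}
(1-qu)^2=kqu(1-u).
\end{equation}
Its larger root is $u(r_*)=u_*$, and $u_*\ge1/(1+p)>\frac12$.

Now consider the system
\[
D_\inn'=d_\inn(r),\quad D_\out'=d_\out(r),\qquad a=z+D_\inn,\quad b=z+D_\out,\quad r=b/a,
\]
where $D_\inn(0)=D_\out(0)=0$ and $z$ is the least nonnegative number with $ab^k\ge1$. The number $z$ is a nonincreasing Lipschitz function of $(D_\inn,D_\out)$. The right-hand sides are positive and bounded, with $d_\out>d_\inn$. Hence there is a unique global solution, $a$ is bounded below, and $r\geq1$. Since $d_\out\ge2p^2$, we have $b\asymp1+\tau$, and $z=0$ for large $\tau$.

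\begin{lem}\label{lem:ode}
The ratio $r(\tau)$ is strictly increasing. If $q\ge4/(K+3)$, then $r\to r_*$. If $q<4/(K+3)$, then $a\asymp1$ and $r\asymp1+\tau$.
\end{lem}
\begin{proof}
For $\tau>0$ we have $r\le D_\out/D_\inn$, which is a weighted average of past values of $\psi(r)$. Since $\psi$ is increasing, $r$ never reaches a fixed point. Hence, almost everywhere,
\[
ar'=d_\inn(\psi(r)-r)-z'(r-1)>0 .
\]
If $r$ has a finite limit, then $D_\inn$ and $D_\out$ grow linearly, so the limit is a fixed point. This settles the case $q\ge4/(K+3)$.

Otherwise $r\to\infty$, so $a/\tau\to0$. For large $\tau$ we have $a'\le C/r^2\le Ca^2/\tau^2$. Thus $1/a(\tau)\ge1/a(T)-C/T$ for $\tau\ge T$. The right side is positive for large $T$, so $a$ is bounded.
\end{proof}

\subsection{Convergence to the limiting equation}
Fix $T$. Let $\Delta(\tau)$ be the largest difference between an off-diagonal $D_{ij}$ and the corresponding $D_\inn$ or $D_\out$. We claim that $|y_0-z|\le\Delta+o(1)$ on $[0,T]$. By \eqref{eq:clock}, $y_0$ is the root of the increasing function
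\[
H_n(y)=\frac1n\log y+\frac1{n^2}\sum_{i\ne j}\log(y+D_{ij}).
\]
Put $H(y)=\frac1K\log(y+D_\inn)+\frac kK\log(y+D_\out)$. Then $H(z)\ge0$, with equality if $z>0$. If $z>\Delta$, then $H_n(z-\Delta)\le H(z)=0$. For fixed $\varepsilon>0$ we have $H_n(z+\Delta+\varepsilon)\ge H(z+\varepsilon)-O(1/n)>0$. This proves the claim.

While $\Delta$ is below a small constant depending on $T$, Lemmas~\ref{lem:track} and~\ref{lem:mask} apply, with $a$ on the diagonal of $Y$. Since $\Phi$ is Lipschitz,
\[
\Delta(\tau)\le o(1)+C_T\int_0^\tau\Delta .
\]
Gronwall's inequality gives $\Delta=o(1)$ on all of $[0,T]$. For any fixed $\tau_a>0$ we conclude that, in Frobenius norm,
\begin{equation}\label{eq:profile}
X=M-u(r(\tau))\,\PN M+o(1)\qquad\text{on }[\tau_a,T].
\end{equation}
Here $\|\PN M\|_F^2=q+o(1)$.

Put $\sigma(\tau)=\frac1K\log(ab^k)$. This function is continuous. It is zero at first, and then increases strictly to infinity. By \eqref{eq:clock}, $\frac1n\log S=\sigma(\tau)+o(1)$ on $[0,T]$. Hence $\frac1n\log(\eta\lambda t)\to\sigma(\tau)$ for each fixed $\tau>0$. The theorem follows with
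\[
U(s)=u\big(r(\sigma^{-1}(s))\big).
\]
For $q<4/(K+3)$, Lemma~\ref{lem:ode} gives $\sigma=\frac kK\log r+O(1)$. Together with $u(r)\asymp1/r$, this is the stated decay. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
\subsection{Below the threshold}
By Lemma~\ref{lem:ode}, we can choose $C_0\ge15$ so that $a$ and $b/(1+\tau)$ always lie in $[3/C_0,C_0/3]$. Consider the off-diagonal numbers $y_{ij}$ within groups and $y_{ij}/(1+\tau)$ across groups. Fix a large $T$ with $z(T)=0$. By Appendix~\ref{app:curve}, w.h.p.\ these numbers lie in $[2/C_0,C_0/2]$ up to $T$, and $y_0(T)=o(1)$.

As long as they lie in $[1/C_0,C_0]$, Lemma~\ref{lem:stable} with $\nu=0$ and $\hat x_i=m_i$ gives $|x_i^*-m_i|\le C/(1+\tau)$. Together with \eqref{eq:coercive} and $E(M)\le C/(1+\tau)$, this gives \eqref{eq:H} with $\nu=0$ and a larger constant. By Lemma~\ref{lem:track},
\[
|x_i-m_i|\le C/(1+\tau)\qquad(\tau\ge T),
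\]
where $C$ does not depend on $T$. So after $T$, each $y_{ij}$ within a group changes by at most $C/T+o(1)$ in total. Across groups we have $d_{ij}\in[1,5]$, because $|m_i-m_j|^2\in(2,4]$. For large $T$, none of the numbers can reach the boundary of $[1/C_0,C_0]$. The estimate therefore holds forever, and $X\to M$.

\subsection{Stability of the fixed point}
Let $K\ge4$ and $q>4/(K+3)$. Over an infinite horizon, small fluctuations could let one row or one group escape. We must therefore prove stability in every direction, in the maximum norm.

Let $d^\circ$ be the array with values $d_\inn(r_*)$ and $d_\out(r_*)$. Then $\Phi(d^\circ)=d^\circ$ and $e^\circ:=e(d^\circ)=(u_*m_i)_i$. For $\delta\in\gV^n$ write
\[
F_{ij}(e^\circ+\delta)=d^\circ_{ij}\big(1+(\gB\delta)_{ij}\big)+Q_{ij}(\delta),\qquad\gQ(\delta)=\sum_{i,j}Q_{ij}(\delta)/d^\circ_{ij},
\]
where $\gB$ is linear and $Q_{ij}$ is quadratic. The form $\gQ$ is positive definite. For a symmetric array $\xi$, let $\gA\xi$ be the derivative of $e$ at $d^\circ$ in the direction $(d^\circ_{ij}\xi_{ij})$.

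Equation \eqref{eq:e} says that $e(Y)$ minimizes $\sum F_{ij}(e)/Y_{ij}$. Differentiating this condition gives, for the bilinear form associated with $\gQ$,
\begin{equation}\label{eq:adjoint}
2\gQ(\gA\xi,\delta)=\langle\xi,\gB\delta\rangle .
\end{equation}

\begin{lem}\label{lem:hess}
In the maximum norm on $\gV^n$, the operator $\exp(h(\gA\gB-I))$ has norm at most $C\ee^{-ch}$ for $h\ge0$, uniformly in $n$.
\end{lem}
\begin{proof}
By \eqref{eq:adjoint}, $\gA\gB$ is self-adjoint for $\gQ$. Its eigenvalues are less than one if the form
\[
\mathcal H(\delta)=\gQ(\delta)-\tfrac12\|\gB\delta\|_F^2
\]
is positive definite. Split $\gV^n$ into the vectors that are constant on groups and those with mean zero in each group. Both projections are bounded in the maximum norm. The coefficients of the two forms depend only on the groups, so the splitting is orthogonal for both. On the first summand, $\gA\gB$ is a matrix independent of $n$. On the second, it acts on each $\delta_i$ separately, by a matrix depending only on $g(i)$. It therefore suffices to prove positivity on each summand.

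Write $u=u_*$, $\beta=qu$ and $\mu=1-\beta$. By \eqref{eq:fixed}, $\mu^2=k\beta(1-u)$. With \eqref{eq:u}, this gives
\begin{equation}\label{eq:ids}
d_\out=2\mu,\qquad1+\frac{k\beta u+\beta^2}\mu=\frac{K\beta}\mu,\qquad\chi:=\frac{k\beta}\mu=\frac{r_*+k}{r_*-1}>2 .
\end{equation}
For $g(i)=g$ and $g(j)=h$, differentiating $F_{ij}$ gives
\[
u(\gB\delta)_{ij}=\begin{cases}\langle\delta_i+\delta_j,v_g\rangle,&g=h,\\[2pt]
\langle\delta_i,\beta v_h-\frac\mu kv_g\rangle+\langle\delta_j,\beta v_g-\frac\mu kv_h\rangle,&g\ne h.\end{cases}
\]
We also use $|w|^2=\frac kK\sum_h\langle w,v_h\rangle^2$ for $w\in\gV$.

\emph{Mean-zero directions.} Let $g(i)=g$ and $x_h=\langle\delta_i,v_h\rangle$. The contribution of row $i$ to $(Ku^2/n)\mathcal H$ is
\[
\Big(\frac1p+\frac{k\beta u}\mu\Big)|\delta_i|^2-x_g^2-\sum_{h\ne g}\Big(\beta x_h-\frac\mu kx_g\Big)^2 .
\]
Since $1/p=1+q/p\ge1+\beta^2/\mu$, the first term is at least $\chi\sum_hx_h^2$ by \eqref{eq:ids}. By convexity, $(\beta x_h-\mu x_g/k)^2\le\beta x_h^2+\mu x_g^2/k^2$. So the contribution is at least $(\chi-2)\sum_hx_h^2$.

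\emph{Directions constant on groups.} Put $x_{gh}=\langle\delta_g,v_h\rangle$. This is a $K\times K$ matrix with $x\mathbf 1=0$. By \eqref{eq:ids}, $(Ku/n)^2\mathcal H$ equals
\[
G(x)=\chi\Big(\|x\|_F^2-\frac\beta K|x^\top\mathbf 1|^2\Big)-2\sum_gx_{gg}^2-\frac12\sum_{g\ne h}\Big(\beta(x_{gh}+x_{hg})-\frac\mu k(x_{gg}+x_{hh})\Big)^2 .
\]
Put $\ell=K-2$. The space of such matrices is the direct sum of the four subspaces below. They are the isotypic components for simultaneous permutations of rows and columns, of types $(K)$, $(K-2,2)$, $(K-2,1,1)$ and $(K-1,1)$. Since $G$ is invariant, they are orthogonal for $G$.
\begin{enumerate}
\item Multiples of the matrix with diagonal $1$ and other entries $-1/k$. Here $G=(\chi-2)\|x\|_F^2$.
\item Symmetric matrices with zero diagonal and zero row sums. Here $G=(\chi-2\beta^2)\|x\|_F^2$.
\item Antisymmetric matrices with zero row sums. Here $G=\chi\|x\|_F^2$.
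\item Matrices with $x_{gg}=-\ell f_g+w_g$ and $x_{gh}=f_g+f_h+w_h$ for $g\ne h$, where $f,w\perp\mathbf 1$.
\end{enumerate}
Only the last case remains. Put $\varphi=\beta-\mu/k=(\chi-1)/(\chi+k)$. Then $1/(k+2)<\varphi<1$ and $K\beta=1+k\varphi$. Substitution gives
\begin{align*}
G&=\chi\ell K|f|^2+kK\beta|w|^2-2|w-\ell f|^2-\ell|(1+\varphi)f+\varphi w|^2\\
&=G_{11}|f|^2+2G_{12}\langle f,w\rangle+G_{22}|w|^2,
\end{align*}
where
\[
G_{11}=\ell\big(\chi K-2\ell-(1+\varphi)^2\big),\quad G_{12}=\ell(1-\varphi)(2+\varphi),\quad G_{22}=\ell-1+k^2\varphi-\ell\varphi^2 .
\]
Since $\chi>2$, we have $G_{11}>\ell(4-(1+\varphi)^2)\geq3\ell(1-\varphi)$. Since $(1-\varphi)(2+\varphi)^2\le4$, we have $G_{12}^2\le4\ell^2(1-\varphi)$. So it suffices to show that $G_{22}\ge4\ell/3$. The function $G_{22}$ increases in $\varphi$ on $(0,1)$, so
\[
G_{22}\ge2(\ell-1)+\frac4{k+2}-\frac\ell{(k+2)^2}.
\]
For $\ell\ge3$ this is at least $2(\ell-1)\ge4\ell/3$. For $\ell=2$ it equals $68/25>8/3$.
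\end{proof}

\subsection{Above the threshold}
Put $\xi_{ij}=D_{ij}/(\tau d^\circ_{ij})-1$ for $i\ne j$, and $\xi_{ii}=0$. Fix a small $\varepsilon>0$. By Lemma~\ref{lem:ode} and Appendix~\ref{app:curve}, there is a fixed $T\geq1$ such that w.h.p.\ $\|\xi(T)\|_\infty\le\varepsilon^2$ and $y_0(T)=o(1)$.

While $\|\xi\|_\infty\le\varepsilon$ after $T$, Lemmas~\ref{lem:track} and~\ref{lem:mask} apply. Use the time $h=\log(\tau/T)$ and expand $\Phi$ at $d^\circ$. Off the diagonal, we obtain
\[
\frac{d\xi}{dh}=-\xi+\gB\gA\xi+O(\varepsilon^2)+o(1).
\]
The errors are in maximum norm and uniform in time. The constant in $O(\varepsilon^2)$ depends only on $K$ and $q$. Diagonal entries affect $\gA$ only by $O(1/n)$, so $\delta=\gA\xi$ satisfies
\[
\frac{d\delta}{dh}=(\gA\gB-I)\delta+O(\varepsilon^2)+o(1).
\]
Lemma~\ref{lem:hess} and variation of constants give $\max_i|\delta_i|\le C\varepsilon^2+o(1)$. The first equation then gives $\|\xi\|_\infty\le C\varepsilon^2+o(1)<\varepsilon/2$. Hence $\|\xi\|_\infty$ never reaches $\varepsilon$.

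By Lemmas~\ref{lem:track} and~\ref{lem:mask}, $X=M-u_*\PN M+O(\varepsilon)$ for all $\tau\ge T$. This gives the upper bound on the limiting error. On $[\tau_a,T]$ we have \eqref{eq:profile}, with $u(r)>u_*$. For a small constant $\tau_a$ we have $S\le2n^2$ on $[0,\tau_a]$, so $\eta\lambda t\ge n^3$ implies $\tau\ge\tau_a$. Thus at all such times
\[
X=M-u\,\PN M+O(\varepsilon)=(1-qu)M+uZ+O(\varepsilon)\qquad\text{for some }u\in[u_*,1].
\]
The first expression gives the lower bound on the error. For the second, note that $\|Z\|_F^2=pq+o(1)$. By \eqref{eq:Z}, the largest $K+n/\log n$ squared singular values of $Z$ sum to $o(1)$. The Eckart--Young theorem then gives the distance from low-rank matrices.

Finally, the off-diagonal entries of $A$ are proportional to $1/y_{ij}$. Their ratios are at most $r_*+O(\varepsilon)<K+1$. Since $\varepsilon$ was arbitrary, the proof is complete. \qed

\end{document}
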